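# Global Convergence of Gradient Projection Forces Exactness of the Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse and low rank feasibility problems can be solved by convex relaxation, or directly by gradient projection onto the nonconvex set. We compare the two approaches for an arbitrary linear map, with no isometry, incoherence or randomness assumption. If gradient projection with a standard stepsize recovers all $s$-sparse vectors from all starting points, then basis pursuit also recovers all $s$-sparse vectors. The level $s$ is best possible. For matrices, the same hypothesis at rank $s$ implies exact nuclear norm recovery at rank $\lfloor s/2\rfloor$. The sparse result extends to all separable monotone subadditive penalties, and yields an algorithmic characterization of the null space property. The converse fails: there are explicit matrices for which basis pursuit succeeds up to an arbitrarily large sparsity, while gradient projection has spurious fixed points at every sparsity level and under every preconditioner.

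**Keywords:** Nonconvex affine feasibility, gradient projection, iterative hard thresholding, spurious fixed points, null space property, basis pursuit, nuclear norm.

**AMS Subject Classification:** 90C26, 90C25, 94A12

## 1 Introduction

Given a nonzero linear map $\mathcal A:\mathbb E\to\mathbb V$ between Euclidean spaces and a vector $b\in\mathbb V$, we study the problem

$$(NCF)\qquad \text{find } x\in\mathcal C_s:=\{x:\varphi(x)\le s\}\ \text{ with }\ \mathcal Ax=b,$$

where $\varphi$ is the number of nonzero entries of a vector or the rank of a matrix. One way to solve it is to minimize the $l_1$-norm or the nuclear norm over the affine set. Another is to keep the nonconvex constraint and apply gradient projection to the squared residual. This method is also known as iterative hard thresholding [3] or singular value projection [10].

Beck and Teboulle [2] proved that, under a scalable restricted isometry property, gradient projection converges linearly to the solution from every starting point. They also compared their condition with those then available for the convex relaxations. The comparison was inconclusive for vectors and favored the nonconvex method for matrices [2, Remarks 4.3 and 4.4].

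The sufficient conditions on both sides have since been sharpened. But comparing sufficient conditions cannot tell us which method solves more problems. The nonconvex formulation has the correct solution as soon as $\mathcal A$ is injective on $\mathcal C_s$, which is much less than the relaxation requires. One could therefore hope for maps, perhaps far from any restricted isometry, on which gradient projection is globally convergent although the relaxation fails.

We prove that for sparse vectors no such map exists. Whenever $l_1$-minimization fails on a support, that support carries a signal for which gradient projection has a fixed point missing *every* one of its nonzero entries. For matrices, the same argument shows that the nonconvex method can gain at most a factor of two in the rank, up to rounding. The proof chooses the signal and the spurious fixed point together, as the two components of a minimizer of a tilted least squares problem.

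Section 2 fixes the setting and reviews earlier comparisons. Section 3 proves the main theorem. Section 4 treats subadditive penalties, among which the $l_1$-norm turns out to be optimal in a precise sense. Section 5 shows that the sparse theorem is sharp and that its converse is false.

## 2 Problem Statement and Background

### 2.1 The Two Models and the Gradient Projection Method

As in [2], we consider two cases.

- **Case A.** $\mathbb E=\mathbb R^n$ and $\varphi(x)=\|x\|_0$. The numbers $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ are the absolute values of the entries. We write $x\perp y$ if $x$ and $y$ have disjoint supports.
- **Case B.** $\mathbb E=\mathbb R^{m\times n}$ with the Frobenius norm, and $\varphi(x)=\operatorname{rank}(x)$. The $\sigma_i(x)$ are the singular values. We write $x\perp y$ if $x^Ty=0$ and $xy^T=0$.

In both cases $\sigma_i(x)=0$ for $i>\varphi(x)$, and $\|x\|_*:=\sum_i\sigma_i(x)$ is the $l_1$-norm or the nuclear norm. We have $|\langle x,y\rangle|\le\sigma_1(x)\|y\|_*$. If $x\perp y$, then $\langle x,y\rangle=0$ and $\sigma_1(x+y)=\max\{\sigma_1(x),\sigma_1(y)\}$.

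An *atom* is an element $a$ with $\|a\|=\varphi(a)=1$. Every $x$ has an expansion

$$x=\sum_{i\le\varphi(x)}\sigma_i(x)a_i$$

in atoms with $a_i\perp a_j$ for $i\ne j$. We put $\operatorname{sgn}(x):=\sum_i a_i$. The projections of $x$ onto $\mathcal C_t$ are obtained by keeping the first $t$ terms of such an expansion.

Let $f(x)=\frac12\|\mathcal Ax-b\|^2$. The gradient projection method with inverse stepsize $T>0$ is

$$(GP)\qquad x_{k+1}\in P_{\mathcal C_t}\Big(x_k-\frac1T\nabla f(x_k)\Big).$$

The starting point and the selection from the projection are arbitrary. In [2] one takes $t=s$. We also allow $t>s$, as in [11]. We call $x$ a *fixed point* if $x_{k+1}=x_k=x$ is a valid step. The description of the projection immediately gives the following known criterion (see [1, 3, 7] for Case A).

**Lemma 2.1.** *A point $x\in\mathcal C_t$ is a fixed point of (GP) if and only if $g=-\nabla f(x)$ satisfies $g\perp x$ and $\sigma_1(g)\le T\sigma_t(x)$.*

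Define

$$\mu_d:=\max\{\|\mathcal Ax\|:\ x\in\mathcal C_d,\ \|x\|=1\}.$$

The constant stepsize rule of [2] requires $T\ge\mu_{2s}^2$. Our main theorem needs only $T\ge\mu_2^2$. For a matrix with normalized columns, $\mu_2^2$ equals one plus the mutual coherence.

For integers $t\ge s\ge1$, the following property says that there are no spurious fixed points.

> **NSF$(s,t,T)$:** For every $z\in\mathcal C_s$, the only fixed point of (GP) with $b=\mathcal Az$ is $z$.

If all sequences generated by (GP) converge to $z$, for every $z\in\mathcal C_s$, then NSF holds. For the usual stepsizes the converse is also true.

**Lemma 2.2.** *If NSF$(s,s,T)$ holds, then $\mathcal C_{2s}\cap\ker\mathcal A=\{0\}$. If moreover $T>\mu_{2s}^2$, then for $t=s$, $z\in\mathcal C_s$ and $b=\mathcal Az$, every sequence generated by (GP) converges to $z$.*

*Proof.* An element of $\mathcal C_{2s}\cap\ker\mathcal A$ has the form $z-x$ with $x,z\in\mathcal C_s$. Then $x$ is a fixed point for $b=\mathcal Az$, so $x=z$.

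For $k\ge1$, the standard descent estimate gives

$$f(x_{k+1})\le f(x_k)-\tfrac12(T-\mu_{2s}^2)\|x_{k+1}-x_k\|^2.$$

Together with the first assertion, this shows that $\{x_k\}$ is bounded and that $x_{k+1}-x_k\to0$. The projection has a closed graph, so every cluster point is a fixed point and hence equals $z$. □

### 2.2 Convex Relaxation and Earlier Comparisons

The convex relaxation of (NCF) is

$$(Conv)\qquad\min\{\|x\|_*:\ \mathcal Ax=b\}.$$

We say that it *recovers* $z$ if $z$ is its unique solution for $b=\mathcal Az$. Recovery is characterized by the null space property.

**Theorem 2.1** ([8, Theorems 4.4, 4.5 and 4.40]). *(i) (Conv) recovers every element of $\mathcal C_r$ if and only if $\sum_{i\le r}\sigma_i(v)<\sum_{i>r}\sigma_i(v)$ for all nonzero $v\in\ker\mathcal A$.*

*(ii) In Case A, (Conv) recovers every vector supported in $S$ if and only if $\|v_S\|_1<\|v_{S^c}\|_1$ for all nonzero $v\in\ker\mathcal A$.*

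**Main question:** Can (GP) be globally convergent for a map that lacks the null space property?

Several lines of work bear on this question.

- Sharp restricted isometry thresholds are known for the relaxations [6] and for some nonconvex formulations [14]. They describe the worst map with a given isometry constant, and give no implication for an individual map.
- Cartis and Thompson [7] give sufficient conditions for the absence of spurious fixed points. Maleki and Donoho [13] compare the methods numerically on random ensembles.
- Zhou and Low [17] study conditions under which exact relaxation and the absence of spurious local minima hold together. For factorized matrix sensing, Yalçın et al. [16] exhibit instances in which either approach succeeds and the other fails.
- Gribonval and Nielsen [9] prove that success of the $l_1$-norm implies success of the *global minimizers* of a large class of nonconvex sparsity measures. Our implication goes in the opposite direction.

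The closest precedent we know is due to Tropp [15]. His exact recovery condition, which governs recovery by orthogonal matching pursuit in $|S|$ steps, also guarantees recovery by basis pursuit. That argument concerns an algorithm that never selects a wrong index. Gradient projection may select and discard wrong indices many times, and to our knowledge no corresponding implication was known for it.

## 3 Global Convergence Implies the Null Space Property

### 3.1 A Tilted Least Squares Problem

Fix a nonzero $\bar x\in\mathbb E$ and an integer $t\ge1$. Put

$$e:=\operatorname{sgn}(\bar x),\qquad\mathcal N:=\{u:\ u\perp\bar x\},$$

and let $\mathcal M$ be the orthogonal complement of the subspace $\mathcal N$. Then $e\in\mathcal M$.

In Case A, $\mathcal M$ consists of the vectors supported in $\operatorname{supp}(\bar x)$. In Case B, let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $\bar x$. Then $\mathcal N$ consists of the matrices $(I-P)u(I-Q)$, and $\mathcal M$ of the matrices $Pu+(I-P)uQ$. Thus

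$$\mathcal M\subseteq\mathcal C_{\varphi(\bar x)}\ \text{ in Case A},\qquad \mathcal M\subseteq\mathcal C_{2\varphi(\bar x)}\ \text{ in Case B}.\tag{3.1}$$

Consider the closed cone

$$\mathcal K:=\{z-x:\ z\in\mathcal M,\ x\in\mathcal N\cap\mathcal C_t\}$$

and the problem

$$\min\Big\{\tfrac12\|\mathcal Ad\|^2-\langle e,d\rangle:\ d\in\mathcal K\Big\}.\tag{3.2}$$

The component $z$ will be the signal and the component $x$ the spurious fixed point.

**Lemma 3.1.** *Suppose that $\mathcal K\cap\ker\mathcal A=\{0\}$. Then (3.2) has a minimizer $d=z-x$, with $z\in\mathcal M$ and $x\in\mathcal N\cap\mathcal C_t$. It satisfies $\langle e,z\rangle>0$ and $\mathcal A^*\mathcal Ad=e+w$, where*

$$w\in\mathcal N,\qquad w\perp x,\qquad\sigma_1(w)\le\mu_2^2\,\sigma_t(x).\tag{3.3}$$

*Proof.* By compactness, $\|\mathcal Ad\|\ge c\|d\|$ on $\mathcal K$ for some $c>0$, so a minimizer exists. Small positive multiples of $e$ have a negative objective value. Hence $\langle e,z\rangle=\langle e,d\rangle>0$.

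Optimality with respect to $z\in\mathcal M$ gives $w:=\mathcal A^*\mathcal Ad-e\in\mathcal N$. Optimality with respect to $x$ gives

$$\langle w,h\rangle\le\tfrac12\|\mathcal Ah\|^2\le\tfrac12\mu_2^2\|h\|^2\quad\text{whenever }x+h\in\mathcal N\cap\mathcal C_t\text{ and }\varphi(h)\le2.\tag{3.4}$$

We first show that $w\perp x$. In Case A, apply (3.4) to small changes, of either sign, of one nonzero entry of $x$. In Case B, let $pq^T$ be an atom in the expansion of $x$. For every $y$ with $Qy=0$, all real multiples of $h=py^T$ are allowed in (3.4), so $p^Twy=0$. Since $wQ=0$, this gives $p^Tw=0$. Symmetrically, $wq=0$. Hence $w\perp x$.

It remains to bound $\sigma_1(w)$, and we may assume that $w\neq0$. We use an exchange of two atoms, as Beck and Eldar [1] do for vectors. Let $a$ be the leading atom of $w$, so that $a\in\mathcal N$, $a\perp x$ and $\langle w,a\rangle=\sigma_1(w)$.

If $\varphi(x)<t$, a small positive multiple of $a$ violates (3.4). Thus $\varphi(x)=t$. Let $a'$ be the last atom of $x$ and take $h=\sigma_t(x)(a-a')$. Then (3.4) becomes $\sigma_t(x)\sigma_1(w)\le\mu_2^2\sigma_t(x)^2$. □

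The lemma controls the gradient on $\mathcal N$. To obtain a fixed point of the unrestricted method we must also control it on $\mathcal M$. A null vector that defeats the relaxation provides exactly this control.

**Theorem 3.1.** *Assume that $T\ge\mu_2^2$ and $\mathcal C_t\cap\ker\mathcal A=\{0\}$. Suppose that some $v\in\ker\mathcal A$ satisfies*

$$\langle e,v\rangle>0,\qquad T\langle e,v\rangle\ge\mu_2^2\|P_{\mathcal N}v\|_*.\tag{3.5}$$

*Then there are a nonzero $z\in\mathcal M$ and an $x\in\mathcal N\cap\mathcal C_t$ such that $x$ is a fixed point of (GP) for $b=\mathcal Az$.*

*Proof.* Suppose first that $\mathcal K$ contains a nonzero null vector $z-x$ of $\mathcal A$. Then $z\ne0$, because $\mathcal C_t\cap\ker\mathcal A=\{0\}$. The point $x$ has zero residual and is therefore fixed.

Otherwise, take $z,x,w$ from Lemma 3.1. For $b=\mathcal Az$ we have

$$g:=-\nabla f(x)=\mathcal A^*\mathcal A(z-x)=e+w.$$

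Since $g$ lies in the range of $\mathcal A^*$,

$$0=\langle g,v\rangle=\langle e,v\rangle+\langle w,P_{\mathcal N}v\rangle.$$

By (3.3) and (3.5),

$$\langle e,v\rangle\le\sigma_1(w)\|P_{\mathcal N}v\|_*\le\mu_2^2\sigma_t(x)\|P_{\mathcal N}v\|_*\le T\sigma_t(x)\langle e,v\rangle.$$

Hence $T\sigma_t(x)\ge1$. As $e\perp w$ and $T\ge\mu_2^2$, we obtain

$$\sigma_1(g)=\max\{1,\sigma_1(w)\}\le T\sigma_t(x).\tag{3.6}$$

Finally, $e\perp x$ and $w\perp x$ imply $g\perp x$. Lemma 2.1 completes the proof. □

**Remark 3.1.** Condition (3.5) holds whenever $T\ge\mu_2^2$ and $\bar x$ is not a solution of (Conv) for $b=\mathcal A\bar x$. Indeed, there is then a null vector $v$ with

$$\|\bar x\|_*>\|\bar x-v\|_*\ge\|\bar x\|_*-\langle e,v\rangle+\|P_{\mathcal N}v\|_*,$$

where the second inequality follows by pairing $\bar x-v$ with $e-\operatorname{sgn}(P_{\mathcal N}v)$. In Case A, a single failure of basis pursuit thus produces a failure of (GP) within the same support.

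### 3.2 The Comparison Theorem

We can now answer the main question.

**Theorem 3.2.** *Suppose that NSF$(s,t,T)$ holds for some $t\ge s$ and some $T\ge\mu_2^2$. Let $r=s$ in Case A and $r=\lfloor s/2\rfloor$ in Case B. Then*

$$\sum_{i\le r}\sigma_i(v)<\frac{\mu_2^2}{T}\sum_{i>r}\sigma_i(v)\qquad\text{for all nonzero }v\in\ker\mathcal A.\tag{3.7}$$

*In particular, (Conv) recovers every element of $\mathcal C_r$.*

*Proof.* The case $r=0$ is trivial, so let $r\ge1$. Applying NSF with $z=0$ gives $\mathcal C_t\cap\ker\mathcal A=\{0\}$.

Suppose that a nonzero null vector $v$ violates (3.7), and let $\bar x$ consist of the first $r$ terms of its expansion. Then

$$\langle e,v\rangle=\sum_{i\le r}\sigma_i(v)>0,\qquad P_{\mathcal N}v=v-\bar x,$$

so (3.5) holds. Theorem 3.1 gives a nonzero $z\in\mathcal M$ with a fixed point $x\in\mathcal N$. We have $x\ne z$, and $z\in\mathcal C_s$ by (3.1). This contradicts NSF. The last assertion follows from Theorem 2.1. □

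Shorter steps strengthen the conclusion, and can remove the loss in the rank.

**Corollary 3.1.** *In the setting of Theorem 3.2, (Conv) recovers every element of $\mathcal C_k$ for each integer*

$$k\le\frac r2\Big(1+\frac T{\mu_2^2}\Big).$$

*In particular, in Case B with $s$ even and $T\ge3\mu_2^2$, it recovers every matrix of rank at most $s$.*

*Proof.* We may assume that $k\ge r\ge1$. For a nonzero null vector $v$, (3.7) gives

$$\sum_{i\le k}\sigma_i(v)\le\frac kr\sum_{i\le r}\sigma_i(v)<\frac kr\cdot\frac{\mu_2^2}{T+\mu_2^2}\|v\|_*\le\frac12\|v\|_*.$$

Now apply Theorem 2.1. □

Every lower bound for uniform recovery by basis pursuit now applies to (GP). For example, an $m\times n$ matrix for which basis pursuit recovers all $2k$-sparse vectors has $m\ge k\ln(n/(4k))/\ln9$ [8, Theorem 10.11]. This gives the next corollary, which assumes neither a rate of convergence nor stability under noise.

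**Corollary 3.2.** *In Case A, suppose that NSF$(2k,t,T)$ holds with $T\ge\mu_2^2$. Then*

$$\dim\mathbb V\ge\frac{k}{\ln9}\ln\frac n{4k}.$$

The failure that we have constructed is not caused by ties or by isolated starting points.

**Corollary 3.3.** *In Case A, let $t=s$, $T>\mu_2^2$, $T\ge\mu_s^2$ and $\mathcal C_{2s}\cap\ker\mathcal A=\{0\}$. Suppose that (Conv) fails to recover some element of $\mathcal C_s$. Then there are a set $S$ of size $s$ and nonempty open sets $\mathcal U\subseteq\mathbb R^S$ and $\mathcal O\subseteq\mathbb R^n$ with the following property. For every signal in $\mathcal U$ and every $x_0\in\mathcal O$, all iterates $x_k$ with $k\ge1$ vanish on $S$.*

*Proof.* Take a null vector violating Theorem 2.1(i) with $r=s$, and let $S$ index its $s$ largest entries. Apply the preceding construction with $\mu_2^2$ in place of $T$. Since $\mathcal K\subseteq\mathcal C_{2s}$, inequality (3.6) applies and gives

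$$1\le\sigma_1(g)\le\mu_2^2\sigma_s(x)<T\sigma_s(x).$$

Let $\Gamma=\operatorname{supp}(x)$, which is disjoint from $S$. There is $\delta>0$ such that, for all $b'$ near $b$, a step from any point within distance $3\delta$ of $x$ retains exactly the indices in $\Gamma$.

On $\mathbb R^\Gamma$ this step is an affine map, and it is nonexpansive because $T\ge\mu_s^2$. It fixes the least squares solution $x(b')$ on $\Gamma$, which depends continuously on $b'$ and satisfies $x(b)=x$. For $(b',x_0)$ close enough to $(b,x)$, both $x(b')$ and $x_1$ lie within $\delta$ of $x$. By induction, all $x_k$ with $k\ge1$ are supported in $\Gamma$ and lie within $2\delta$ of $x(b')$. □

**Remark 3.2.** By Lemma 2.1, a fixed point for $T$ remains fixed for all larger values. The same points therefore trap every variable stepsize rule with $T_k\ge T$, including the backtracking rule of [2] with $T_0\ge T$.

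**Remark 3.3.** Theorem 3.2 concerns guarantees valid for all starting points, which is the type of guarantee proved in [2]. It makes no claim about a prescribed initialization, a typical signal, or steps longer than $1/\mu_2^2$. We also do not know whether the factor of two in Case B is needed.

**Remark 3.4.** The theorem does not extend to every subadditive $\varphi$ and its customary relaxation. Let $\varphi$ count the jumps of a vector in $\mathbb R^n$. Then $O(s\log n)$ Gaussian measurements satisfy the hypothesis of [2] with high probability, whereas total variation minimization needs at least of the order of $\sqrt n$ such measurements [5].

## 4 Subadditive Penalties and the Optimality of the $l_1$-Norm

One might try to avoid Theorem 3.2 by using a different thresholding rule. We show in Case A that a large class of rules faces the same obstruction.

Call $\psi:\mathbb R\to\mathbb R_+$ *admissible* if it is lower semicontinuous, even, subadditive and nondecreasing on $\mathbb R_+$, with $\psi(0)=0$. Then $\Psi(x):=\sum_i\psi(x_i)$ belongs to the class $\mathcal S$ of [2]. Examples are the zero function, all positive multiples of the $l_0$-penalty and of $|\cdot|^p$ for $0<p\le1$, and the SCAD, MCP and logarithmic penalties. For $1\le t\le n$, consider the proximal gradient method

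$$(PG)\qquad x_{k+1}\in\operatorname*{argmin}_{u\in\mathcal C_t}\Big\{\langle\nabla f(x_k),u-x_k\rangle+\frac T2\|u-x_k\|^2+\Psi(u)\Big\}.$$

For $\psi=0$ this is (GP), and for $t=n$ it is the usual method for the penalized formulation.

A penalty introduces a bias, so we ask for much less than exact recovery. We say that (PG) *detects* a nonempty index set $S$ if there is $R>0$ with the following property: for every $z$ supported in $S$ with $\|z\|_1\ge R$, no fixed point of (PG) with $b=\mathcal Az$ vanishes on all of $S$.

**Theorem 4.1.** *The following statements are equivalent.*

*(i) (Conv) recovers every vector supported in $S$.*

*(ii) (PG) with $\psi=|\cdot|$ and $t=n$ detects $S$ for every $T>0$.*

*(iii) (PG) detects $S$ for some admissible $\psi$, some $t$ and some $T\ge\mu_2^2$.*

*Proof.* (i) ⇒ (ii). Here the fixed points are the minimizers of $f+\|\cdot\|_1$. If (ii) fails, there are signals $z_k$ supported in $S$, with $\|z_k\|_1\to\infty$, and points $x_k$ vanishing on $S$, such that

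$$\tfrac12\|\mathcal A(z_k-x_k)\|^2+\|x_k\|_1\le\|z_k\|_1.$$

Any cluster point $v$ of the bounded sequence $(z_k-x_k)/\|z_k\|_1$ satisfies $\mathcal Av=0$ and $\|v_S\|_1=1\ge\|v_{S^c}\|_1$. This contradicts Theorem 2.1(ii).

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (i) fails. Take a nonzero null vector $v$ with $\|v_S\|_1\ge\|v_{S^c}\|_1$, and put $e=\operatorname{sgn}(v_S)$. Fix any admissible $\psi$, any $t$, any $T\ge\mu_2^2$ and any $R>0$. We construct a signal and a fixed point that prevent detection.

*Step 1: the joint problem.* Consider

$$\min\Big\{F(d):=\tfrac12\|\mathcal Ad\|^2+\Psi(d_{S^c}):\ \langle e,d\rangle=R,\ \|d_{S^c}\|_0\le t\Big\}.\tag{4.1}$$

To see that the minimum is attained, let $d^k$ minimize $F(d)+\|d\|^2/k$ over the same closed set. The values $F(d^k)$ are bounded.

Suppose that $\|d^k\|\to\infty$ along a subsequence, with $d^k/\|d^k\|\to h$. Then $\mathcal Ah=0$ and $\langle e,h\rangle=0$. For large $k$, subtracting $h$ from $d^k$ decreases the absolute value of each entry in $\operatorname{supp}(h)$ and changes no other entry. This preserves feasibility, does not increase $F$, and decreases the norm, which is a contradiction. So $\{d^k\}$ is bounded, and by lower semicontinuity any cluster point $d$ solves (4.1).

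Set $z=d_S$, $x=-d_{S^c}$, $b=\mathcal Az$ and $g=-\nabla f(x)=\mathcal A^*\mathcal Ad$. Then $\|z\|_1\ge R$ and $x_S=0$. Optimality in $z$ gives $g_S=\lambda e$ for some real $\lambda$. From $\langle g,v\rangle=0$ we get

$$|\lambda|\,\|v_S\|_1\le\|g_{S^c}\|_\infty\|v_{S^c}\|_1.$$

Thus either $\lambda=0$, or there is $j\notin S$ with

$$|g_j|\ge|\lambda|=\|g_S\|_\infty.\tag{4.2}$$

*Step 2: reduction to elementary moves.* To show that $x$ is a fixed point, we must prove that

$$\Delta(u):=-\langle g,u-x\rangle+\frac T2\|u-x\|^2+\Psi(u)-\Psi(x)\ge0\quad\text{for all }u\in\mathcal C_t.$$

The function $\Delta$ is a sum over the coordinates in which $u$ and $x$ differ. If $\|x\|_0<t$, each of these changes is feasible on its own. If $\|x\|_0=t$, match each index of $\operatorname{supp}(u)\setminus\operatorname{supp}(x)$ with a distinct index of $\operatorname{supp}(x)\setminus\operatorname{supp}(u)$. The unmatched changes lie in $\operatorname{supp}(x)$ and are again feasible on their own. So it suffices to treat points $u\in\mathcal C_t$ obtained from $x$ by changing one entry, or by deleting one entry and creating another.

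If such a point $u$ vanishes on $S$, then $T\ge\mu_2^2$ and optimality in (4.1) give

$$\Delta(u)\ge F(z-u)-F(z-x)\ge0.\tag{4.3}$$

Applying this to a slight shrinkage of one entry, and using the monotonicity of $\psi$, also gives $g_lx_l\ge0$ for every $l$.

*Step 3: moves that enter $S$.* Let $\mathbf e_i$ denote the $i$th coordinate vector. The remaining points have the form $u=y+\alpha\mathbf e_i$ with $i\in S$ and $\alpha\ne0$. Here $\|y\|_0<t$, and $y$ is either $x$ or $x$ with one entry deleted. We have

$$\Delta(u)-\Delta(y)=-g_i\alpha+\frac T2\alpha^2+\psi(\alpha).$$

If $\lambda=0$, then $\Delta(u)\ge\Delta(y)\ge0$.

Otherwise, take $j$ from (4.2), and put $\beta=|\alpha|\operatorname{sign}(g_j)$ and $u'=y+\beta\mathbf e_j$. Then

$$\Delta(u')-\Delta(y)=-|g_j||\alpha|+\frac T2\alpha^2+T\beta(y_j-x_j)+\psi(y_j+\beta)-\psi(y_j).$$

The number $y_j-x_j$ is $0$ or $-x_j$, so $\beta(y_j-x_j)\le0$. Subadditivity gives $\psi(y_j+\beta)-\psi(y_j)\le\psi(\alpha)$. Together with (4.2), these inequalities show that $\Delta(u)\ge\Delta(u')$.

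The point $u'\in\mathcal C_t$ vanishes on $S$ and differs from $x$ in at most two entries, so (4.3) holds for it. Hence $\Delta(u)\ge0$, and $x$ is a fixed point. Since $R$ was arbitrary, (PG) does not detect $S$. □

**Remark 4.1.** For the sparsity measures of [9], global minimization succeeds on every matrix on which the $l_1$-norm succeeds. Theorem 4.1 shows that the order is reversed when all fixed points are required to be informative.

## 5 Sharpness and Failure of the Converse

Throughout this section we work in Case A with $t=s$.

### 5.1 The Sparsity Level Cannot Be Increased

**Proposition 5.1.** *For every $s\ge1$ there are a map $\mathcal A$ and a number $T>\mu_{2s}^2$ such that (GP) recovers every $s$-sparse vector from every starting point, while (Conv) fails to recover some $(s+1)$-sparse vector.*

*Proof.* Partition the indices into sets $I$ and $J$ of sizes $s+1$ and $N=16s(s+1)$. For a vector $d$, write $\theta=\sum_{j\in J}d_j$ and define

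$$(\mathcal Ad)_i=\sqrt\varepsilon\Big(d_i-\frac\theta{s+1}\Big)\quad(i\in I),\qquad(\mathcal Ad)_j=d_j-\frac\theta N\quad(j\in J).$$

The kernel is spanned by the vector equal to $1/(s+1)$ on $I$ and to $1/N$ on $J$. By Theorem 2.1, (Conv) fails at level $s+1$.

As $\varepsilon\to0$, the map tends to an orthogonal projector. We can therefore choose $\varepsilon>0$ and $T$ such that

$$\|\mathcal A\|^2<T<\frac{2s+2}{2s+1},\qquad\eta:=\frac{4s}N+4\varepsilon\le\frac1{2s+2}.$$

By Lemma 2.2 it suffices to verify NSF$(s,s,T)$.

Suppose that $x\ne z$ is a fixed point for $z\in\mathcal C_s$. Put $d=z-x$, $g=\mathcal A^*\mathcal Ad$ and $\gamma=\|g\|_\infty$. Since $d$ is nonzero and $2s$-sparse, $\gamma>0$. By Lemma 2.1, $x$ has exactly $s$ nonzero entries, and each of them satisfies $g_l=0$ and $\gamma\le T|x_l|$. Differentiation gives

$$g_i=\varepsilon\Big(d_i-\frac\theta{s+1}\Big)\ \ (i\in I),\qquad g_j=d_j-c\ \ (j\in J),\qquad c:=\frac\theta N+\frac1{s+1}\sum_{i\in I}g_i.$$

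Some $d_j$ with $j\in J$ vanishes, so $|c|\le\gamma$. Hence $|d_j|\le2\gamma$ on $J$, and $|\theta|\le4s\gamma$.

Let $k=|I\cap\operatorname{supp}(z)|\le s$. For $i\in I\setminus\operatorname{supp}(z)$, either $g_i=0$ or $d_i=0$, so $|g_i|\le4\varepsilon\gamma$. Therefore

$$|c|\le\Big(\frac k{s+1}+\eta\Big)\gamma.$$

The set $\operatorname{supp}(x)\setminus\operatorname{supp}(z)$ is nonempty, since otherwise the supports coincide and $\|\mathcal Ad\|^2=\langle g,d\rangle=0$. If it contains an index $l\in J$, then $|x_l|=|c|$. If not, it contains an index $l\in I$, and $d$ has at most $s-k$ nonzero entries in $J$. In that case

$$(s+1)|x_l|=|\theta|\le(s-k)(\gamma+|c|)\le(s+s\eta)\gamma.$$

In both cases

$$|x_l|\le\Big(\frac s{s+1}+\eta\Big)\gamma\le\frac{2s+1}{2s+2}\gamma<\frac\gamma T,$$

a contradiction. □

### 5.2 Preconditioning Does Not Restore the Converse

Kelner et al. [12] give examples in which hard thresholding fails although a subset of the rows satisfies the restricted isometry property. Those examples can be repaired by reweighting the rows. Cahill, Chen and Wang [4] show that the null space property does not imply restricted isometry even after row operations, but failure of restricted isometry alone does not make an algorithm fail. We obtain failure of the algorithm itself from a second consequence of Lemma 3.1.

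**Lemma 5.1.** *Let $n>s$ and $T\ge\mu_{2s}^2$, and suppose that NSF$(s,s,T)$ holds. Then the columns $a_i$ of $\mathcal A$ satisfy*

$$\|a_i\|^2\le(1+2\sqrt s)\,\|a_i-a_j\|^2\qquad(i\ne j).$$

*Proof.* Take $\bar x=\mathbf e_i$. Since $\mathcal K\subseteq\mathcal C_{2s}$, Lemmas 2.2 and 3.1 give a minimizer $d=\zeta\mathbf e_i-x$ of (3.2) with $\zeta>0$. Write $g=\mathcal A^*\mathcal Ad=\mathbf e_i+w$.

By (3.3), $\|\mathcal Ad\|^2=\langle g,d\rangle=\zeta$, so the optimal value is $-\zeta/2$. Comparison with the multiples of $\mathbf e_i-\mathbf e_j$ gives

$$\zeta\ge\|a_i-a_j\|^{-2}.\tag{5.1}$$

We claim that $\|x\|_\infty<1/T$. Suppose not, and let $x_l$ be an entry of largest absolute value. Then $\|g\|_\infty\le T|x_l|$. Choose a set $\Gamma\supseteq\operatorname{supp}(x)$ of size $s$ with $i\notin\Gamma$. The vector $g$ vanishes on $\Gamma$, because $w\perp x$, and $w=0$ when $\|x\|_0<s$.

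Let $y$ have support $\Gamma\setminus\{l\}$ and sufficiently large entries, so that $\sigma_s(x+y)=|x_l|$. By Lemma 2.1, $x+y$ is a fixed point for the signal $\zeta\mathbf e_i+y\in\mathcal C_s$. It differs from the signal in entry $i$, which contradicts NSF and proves the claim.

It follows that $\|\mathcal Ax\|\le\sqrt{s/T}$, and hence

$$\zeta\|a_i\|\le\|\mathcal Ad\|+\|\mathcal Ax\|\le\sqrt\zeta+\sqrt{s/T}.$$

Multiply by $\|a_i\|\le\sqrt T$ and put $\alpha=\zeta\|a_i\|^2$. Then $\alpha\le\sqrt\alpha+\sqrt s\le(1+\alpha)/2+\sqrt s$, so $\alpha\le1+2\sqrt s$. Combining this with (5.1) proves the lemma. □

Changing the Euclidean norm on $\mathbb V$ amounts to replacing a matrix $A$ by $LA$ with $L$ invertible. This changes (GP) and leaves (Conv) unchanged.

**Theorem 5.1.** *Let $p$ be a power of two, and let $H$ be the symmetric orthogonal Hadamard matrix of order $p$, with entries $\pm p^{-1/2}$. Put*

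$$\varepsilon=\tfrac15p^{-1/4},\qquad A=[\,I-\varepsilon H,\ \ I+\varepsilon H\,]\in\mathbb R^{p\times2p}.$$

*(i) (Conv) recovers every vector with fewer than $p^{1/4}/10$ nonzero entries.*

*(ii) For every invertible $L$, every $s\ge1$ and every $T\ge\mu_{2s}^2(LA)$, the map $LA$ violates NSF$(s,s,T)$.*

*Proof.* (i) The null vectors of $A$ are $v=(u+\varepsilon Hu,\,-u+\varepsilon Hu)$ with $u\in\mathbb R^p$. Subtracting and adding the two halves gives

$$\|u\|_1\le\frac{\|v\|_1}{2},\qquad\|Hu\|_1\le\frac{\|v\|_1}{2\varepsilon}.$$

Since $u=H(Hu)$,

$$\|v\|_\infty\le\|u\|_\infty+\varepsilon\|Hu\|_\infty\le\frac{\|Hu\|_1+\varepsilon\|u\|_1}{\sqrt p}\le\frac{\|v\|_1}{\varepsilon\sqrt p}=5p^{-1/4}\|v\|_1.$$

For $v\neq0$, fewer than $p^{1/4}/10$ entries therefore carry less than half of $\|v\|_1$. Theorem 2.1 applies.

(ii) If $s\ge p$, then $LA$ has a nonzero null vector with at most $p+1\le2s$ nonzero entries, and NSF fails by Lemma 2.2.

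Let $s<p$. Since $\|LH\|_F=\|L\|_F$, some index $i$ satisfies $\|LH\mathbf e_i\|\le\|L\mathbf e_i\|$. The columns $a_i$ and $a_{i+p}$ of $LA$ then obey

$$\|a_i\|\ge\tfrac45\|L\mathbf e_i\|,\qquad\|a_i-a_{i+p}\|\le2\varepsilon\|L\mathbf e_i\|.$$

Consequently

$$\frac{\|a_i\|^2}{\|a_i-a_{i+p}\|^2}\ge4\sqrt p>1+2\sqrt s,$$

and NSF fails by Lemma 5.1. □
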